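# Tight Spectral Bounds for Support Vector Machines with Learned Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the kernel of a large margin classifier is selected, using the training sample, from a family of pseudodimension $d$. Srebro and Ben-David bounded the estimation error at margin $\gamma$ by $\sqrt{\tilde{\mathcal O}(d+1/\gamma^2)/n}$. We replace $1/\gamma^2$ by the **effective dimension** $\sum_j\min(1,\lambda_j/\gamma^2)$, where the $\lambda_j$ are the eigenvalues of the normalized Gram matrix of the *selected* kernel. This quantity is never larger than $1/\gamma^2$, and for Gaussian kernels it can be polylogarithmic in $1/\gamma$. The bound has no factor $\log n$, and it extends to unbounded families. We prove it in a form that improves as the number of margin errors decreases. In this form it is tight, up to an absolute constant, jointly in the sample size, the margin, the pseudodimension, the effective dimension and the number of margin errors.

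## 1 Introduction

A kernel is learned in the hope of finding a representation in which the data look simple. One sign of success is a large margin. Another is that the feature vectors lie close to a low-dimensional subspace, and a third is that few training points violate the margin. All three can be observed after training. The known bounds for general kernel families reward only the first with a smaller estimation error. In this paper we give a bound that rewards all three, and we determine the price of having searched for the kernel.

### 1.1 The Learned Gram Matrix

Let $\mathcal K$ be a family of kernels with $K(x,x)\le B$. Typical examples are linear or convex combinations of $p$ base kernels [2], and Gaussian kernels with a learned covariance matrix. The learner returns a kernel $K\in\mathcal K$ and a predictor of norm at most one in its feature space. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K_{\mathbf x}/n$, where $K_{\mathbf x}$ is the Gram matrix of the $n$ training points. The effective dimension at margin $\gamma$ is

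$$\kappa=\sum_j\min\left(1,\frac{\lambda_j}{\gamma^2}\right)\le\min\left(\operatorname{rank}K_{\mathbf x},\ \frac{B}{\gamma^2}\right).\tag{1}$$

It can vary greatly within one family. A very narrow Gaussian kernel makes the training points almost orthogonal, whereas a wide one places them close to a small subspace. We therefore want a bound in terms of the kernel that was actually selected.

### 1.2 Margin Bounds and Spectral Bounds: Previous Work

For a family of pseudodimension $d$, Srebro and Ben-David [1, Theorem 2] bound the estimation error (the expected error minus the empirical margin error) by

$$\sqrt{8\,\frac{2+d\log\frac{128en^3B}{\gamma^2d}+256\frac{B}{\gamma^2}\log\frac{\gamma en}{8\sqrt B}\log\frac{128nB}{\gamma^2}+\log\frac1\delta}{n}}\tag{2}$$

with probability at least $1-\delta$. Rademacher methods give the multiplicative bound $\sqrt{\tilde{\mathcal O}(dB/\gamma^2)/n}$ for general families [3], and $\mathcal O(\sqrt{B\log p/(\gamma^2n)})$ for convex combinations [4]. Each of these pays at least $B/\gamma^2$, whichever kernel is selected.

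More is known for a fixed kernel. Larsen and Schalburg [5] found the best bound in terms of $B/\gamma^2$ and the empirical margin error, matching a lower bound of Grønlund *et al.* [6]. Bounds in terms of eigenvalues have a long history [7, 8]. The closest to ours is that of Sabato *et al.* [9], which is of order $\sqrt{k_\gamma\log n/n}$. Their *margin-adapted dimension* $k_\gamma$ is, up to rounding and a factor of two, the population version of (1). Their bound could be combined with a union bound over kernels. The result would depend on the unknown distribution, would carry factors of $\log n$, and would not improve when margin errors are rare.

With learned kernels, spectra have been used for non-negative combinations of finitely many base kernels [10–12]. These analyses rely on the block structure of such combinations.

Recently, Alon *et al.* [13] and Zou [14] removed superfluous logarithms from bounds for general real-valued and partial classes. Their bounds are in terms of distribution-free shattering dimensions of the entire class. For the Gaussian family these are at least of order $1/\gamma^2$, because of its narrow members.

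### 1.3 New, Spectral, Learning Bounds

We show that the estimation error is at most an absolute constant times

$$\sqrt{\frac{1+\kappa+d\log(eB/\gamma^2)+\log(1/\delta)}{n}},\tag{3}$$

where $\kappa$ is computed from the learned Gram matrix. This is the case $N=n$ of our main result (Theorem 2). For predictors with at most $N$ margin errors, that result gives an absolute constant times

$$\frac{\sqrt{N\Lambda}+\Lambda}{n},\qquad \Lambda=(1+\kappa_N)\log\frac{en}{N}+d\log\frac{enB}{N\gamma^2}+\log\frac1\delta .\tag{4}$$

Here $\kappa_N$ is a version of $\kappa$ that looks at the $N$ worst-approximated points (Definition 2). It also satisfies the inequality in (1).

- The margin term $B/\gamma^2$ of (2) becomes $\mathcal O((B/\gamma^2)^{1/\beta})$ in (3) if the learned spectrum decays like $j^{-\beta}$, $\beta>1$ (Lemma 10). It becomes a power of $\log(1/\gamma)$ if a Gaussian kernel of moderate width is selected in fixed dimension (Lemma 11).
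- The family need not be bounded: $B$ may be taken from the diagonal of the learned Gram matrix (Corollary 1).
- At constant confidence, (4) is tight in all its parameters (Theorem 3). In particular, the factor $\log(B/\gamma^2)$ multiplying $d$ is needed even if every kernel in the family has rank two. The term $\kappa$ in (3) is needed for every spectrum (Theorem 4).
- For a single kernel ($d=0$), the bound (3) is an empirical form of the bound of [9] without its logarithm. The bound (4) sharpens that of [5], with $1+\kappa_N$ in place of $B/\gamma^2$.

### 1.4 Plan of the Proof

A net that is accurate at every sample point, as in [1], costs a factor $\log n$. We use a sequence of nets that are allowed to fail on fewer and fewer points.

For one kernel, we split a predictor into a low-dimensional part and a residual, as in [9]. The first part is handled by VC theory. The residual is handled by a Perceptron argument on points close to the subspace, and by Talagrand's theory of ellipsoids on distant points. A single coarse net of kernels serves all the early nets in the sequence. For the later ones, the crude parameter $B/\gamma^2$ is affordable (Section 3).

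Two more steps lead to a learning bound (Section 4). First, the spectrum is observed on the training sample, but the nets are needed on a double sample. We transfer it using subspaces spanned by a few training points. Second, consecutive approximations may disagree on many points inside the margin, which obstructs ordinary chaining. We show that a large disagreement works in our favor, so that the chain can be stopped when one occurs.

## 2 Preliminaries

**Notation:** Logarithms are natural, $[m]=\{1,\dots,m\}$ and $0<\delta<1$. The operator and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The letter $c$ denotes a positive absolute constant, whose value may change between occurrences. We make the usual measurability assumptions on suprema.

### 2.1 Kernels and Predictors

For a kernel $K(x,x')=\langle\phi(x),\phi(x')\rangle$, let $\mathcal F_K=\{x\mapsto\langle w,\phi(x)\rangle:\|w\|\le1\}$, and let $\mathcal F_{\mathcal K}=\bigcup_{K\in\mathcal K}\mathcal F_K$. The family $\mathcal K$ is *bounded by* $B$ if $K(x,x)\le B$ for all $K\in\mathcal K$ and all $x$. The training examples $(x_i,y_i)$, $i\in[n]$, are independent copies of a pair $(X,Y)$ with $Y\in\{\pm1\}$. We write

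$$\operatorname{err}(f)=\Pr(Yf(X)\le0),\qquad \widehat{\operatorname{err}}^\gamma(f)=\frac{|\{i:y_if(x_i)<\gamma\}|}{n},\qquad \operatorname{est}^\gamma(f)=\operatorname{err}(f)-\widehat{\operatorname{err}}^\gamma(f).$$

**Definition 1.** The **pseudodimension** of $\mathcal K$ is the VC dimension of the sets $\{(x,x',t):K(x,x')>t\}$, $K\in\mathcal K$. It is defined in the same way for any class of real functions.

### 2.2 The Effective Dimension

**Definition 2.** For a sample $\mathbf x=(x_1,\dots,x_n)$ and an integer $1\le N\le n$, the **effective dimension** of $K$ is

$$\kappa^\gamma_N(K,\mathbf x)=\min_V\left\{\dim V+\frac1{N\gamma^2}\max_{T\subseteq[n],\,|T|=N}\ \sum_{i\in T}\operatorname{dist}(\phi(x_i),V)^2\right\},$$

where $V$ ranges over the finite-dimensional subspaces of the feature space.

Projecting $V$ onto the span of the $\phi(x_i)$ increases neither term, so this quantity depends only on the Gram matrix. It is non-increasing in $N$. Taking $V=\{0\}$ bounds it by $B/\gamma^2$, and taking the whole span bounds it by the rank. For $N=n$ it equals (1), by the Eckart–Young theorem.

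Replacing $K$ by $K/\gamma^2$ and $f$ by $f/\gamma$ reduces every statement below to the case $\gamma=1$. In that case we omit the superscript $\gamma$, and we denote the bound on the family by $a=B/\gamma^2\ge1$.

### 2.3 Covering Tools

A $k$-dimensional vector space of functions has pseudodimension $k$. By Sauer's lemma, a class of VC dimension at most $d$ has at most $(er/d)^d$ traces on $r\ge d$ points (see [15] for both). We also use the following results. In the first, $f(\mathbf x)$ is the vector of values of $f$ on $\mathbf x$.

**Fact 1** ([1, Lemma 1], [16, Theorem X.1.1]). *We have $\{f(\mathbf x):f\in\mathcal F_K\}=\{K_{\mathbf x}^{1/2}w:\|w\|\le1\}$ and $\|K_{\mathbf x}^{1/2}-\tilde K_{\mathbf x}^{1/2}\|_2^2\le\|K_{\mathbf x}-\tilde K_{\mathbf x}\|_2$. Hence for each $f\in\mathcal F_K$ there is $\tilde f\in\mathcal F_{\tilde K}$ with $\|f(\mathbf x)-\tilde f(\mathbf x)\|^2\le\|K_{\mathbf x}-\tilde K_{\mathbf x}\|_2$.*

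**Fact 2** (Haussler [17]). *Let $\mu$ be a probability measure and $0<\epsilon\le1$. A class of $[0,1]$-valued functions of pseudodimension at most $d$ contains an $\epsilon$-net in $L_1(\mu)$ of size at most $(30/\epsilon)^d$.*

Haussler's bound is $e(d+1)(2e/\epsilon)^d$, which implies this form for $d\ge1$. For $d=0$ the class has at most one element.

**Fact 3** (Talagrand [18, Theorem 2.4.1]). *Let $\psi_1,\dots,\psi_m$ be vectors in a Hilbert space and let $\mathcal E=\{(\langle w,\psi_i\rangle)_{i\le m}:\|w\|\le1\}$. There are sets $\mathcal E_j\subseteq\mathcal E$ with $|\mathcal E_j|\le2^{2^j}$ such that every $v\in\mathcal E$ satisfies, for the Euclidean distance,*

$$\sum_{j\ge0}2^{j/2}\operatorname{dist}(v,\mathcal E_j)\le c\Big(\sum_i\|\psi_i\|^2\Big)^{1/2}.$$

This is the majorizing measure theorem applied to $\mathcal E$, whose Gaussian width is at most $(\sum_i\|\psi_i\|^2)^{1/2}$.

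## 3 Multiscale Nets with Multiple Kernels

In this section $\gamma=1$, the labeled points $(x_i,y_i)$, $i\in[m]$, are fixed, and $1\le N\le m$ is an integer. We approximate a predictor $f$ by a set $G\subseteq[m]$ that is meant to contain its errors and to exclude its points of large margin. The failures of $G$ are counted by

$$\operatorname{mis}_\theta(G,f)=\left|\{i\notin G:y_if(x_i)\le\tfrac12-\theta\}\right|+\left|\{i\in G:y_if(x_i)\ge\tfrac12+\theta\}\right| .$$

Adding or removing one element of $G$ changes this count by at most one. For $h\in\mathbb R^m$ let $G(h)=\{i:y_ih_i<1/2\}$. Directly from the definition,

$$\operatorname{mis}_{1/4}(G(h),f)\le|\{i:|f(x_i)-h_i|\ge1/4\}|,\tag{5}$$

$$\operatorname{mis}_{1/2}(G,f)\le\operatorname{mis}_{1/4}(G,\tilde f)+16\|f(\mathbf x)-\tilde f(\mathbf x)\|^2.\tag{6}$$

**Definition 3.** A **$(\Lambda,M,\omega)$-net** of a class $\mathcal F$ at tolerance $\theta$ is a sequence $\mathcal G_0,\mathcal G_1,\dots$ of families of subsets of $[m]$, with $|\mathcal G_s|\le\exp(2^s\Lambda)$, that has the following property. For every $f\in\mathcal F$ there are $G_s\in\mathcal G_s$ and $b_s\ge0$ with

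$$\operatorname{mis}_\theta(G_s,f)\le\omega+b_s\quad\text{for all }s,\qquad\sum_{s\ge0}\sqrt{2^sb_s}\le\sqrt M .$$

**Definition 4.** A kernel is **$(k,N,\omega)$-regular** if there are a subspace $V$ with $\dim V\le k$ and a partition $[m]=O\cup H\cup I$ such that the numbers $r_i=\operatorname{dist}(\phi(x_i),V)^2$ satisfy

$$|O|\le\omega,\qquad\sum_{i\in H}r_i\le kN,\qquad r_i\le k\ \text{ for } i\in I .$$

**Theorem 1.** *Let $\mathcal K$ be bounded by $a\ge1$ and have pseudodimension at most $d$. There is a map $K\mapsto\tilde K$ from $\mathcal K$ to a subset $\tilde{\mathcal K}$ of size at most $(16a^5m/N)^{2d}$ with the following properties.*

*(i) On every subsample $\mathbf z$ of at least $N$ points, $\kappa_N(\tilde K,\mathbf z)\le\kappa_N(K,\mathbf z)+3$.*

*(ii) Let $k\ge1$, $\omega\ge0$ and $\Lambda=k\log(em/N)+d\log(eam/N)$. The union of the classes $\mathcal F_K$ for which $\tilde K$ is $(k,N,\omega)$-regular has a $(c\Lambda,cN,\omega)$-net at tolerance $1/2$.*

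The proof rests on three lemmas. The first covers the kernels in an average sense, so that the size of the cover depends on $m$ only through a ratio.

**Lemma 4.** *For $\mathcal K$ as in Theorem 1 and $0<b\le m$, there is a subset of $\mathcal K$ of size at most $(16am/b)^{2d}$ that contains, for each $K\in\mathcal K$, a kernel $\tilde K$ with*

$$\|K_{\mathbf x}-\tilde K_{\mathbf x}\|_2\le b,\qquad\sum_i|K(x_i,x_i)-\tilde K(x_i,x_i)|\le b .$$

*Proof.* Let $\mu$ be the average of the uniform distribution on the $m^2$ pairs $(x_i,x_j)$ and the uniform distribution on the $m$ pairs $(x_i,x_i)$. Put $\eta=b^2/(4am^2)$. The kernels take values in $[-a,a]$, so Fact 2 gives an $\eta$-net in $L_1(\mu)$ of size at most $(60a/\eta)^d\le(16am/b)^{2d}$. Two kernels within distance $\eta$ satisfy $\|K_{\mathbf x}-\tilde K_{\mathbf x}\|_F^2\le2a\cdot2m^2\eta=b^2$. Their diagonals differ in total by at most $2m\eta\le b$. □

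The second lemma treats short feature vectors. It is a randomized form of the Perceptron-based covering argument of Zhang [19].

**Lemma 5.** *Let $R\ge1$, $0<b\le m$, and $\|\psi_i\|^2\le R$ for $i\in[m]$. There is $\mathcal H\subset\mathbb R^m$ with $\log|\mathcal H|\le cR\log(em/b)$ such that, for each $\|w\|\le1$, some $h\in\mathcal H$ has $|\langle w,\psi_i\rangle-h_i|\ge1/4$ for at most $b$ indices $i$.*

*Proof.* Say that $w'$ is *near* $w$ if $|\langle w-w',\psi_i\rangle|\ge1/8$ for at most $b/2$ indices. Consider a random walk $w_0=0,w_1,\dots,w_{\lfloor64R\rfloor}$ whose steps are $\pm\psi_i/(8R)$, with the index and the sign chosen uniformly.

Fix $\|w\|\le1$. If $w_j$ is not near $w$, then with probability at least $b/(4m)$ the next step has $\pm\langle w-w_j,\psi_i\rangle\ge1/8$. Such a step reduces the squared distance to $w$ by at least $\frac{2}{64R}-\frac1{64R}=\frac1{64R}$. No more than $64R$ such steps can be made in succession from the origin. So with probability at least $(b/4m)^{64R}$, the walk visits a point near $w$.

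Call two vectors in the unit ball *separated* if their inner products with $\psi_i$ differ by at least $1/4$ for more than $b$ indices. No point is near two separated vectors. A pairwise separated set therefore has at most $(64R+1)(4m/b)^{64R}$ elements. Take a maximal such set, and let $\mathcal H$ consist of the corresponding vectors $(\langle w,\psi_i\rangle)_i$. □

The third lemma is the case of a single kernel.

**Lemma 6.** *If $K$ is $(k,N,\omega)$-regular and $k\ge1$, then $\mathcal F_K$ has a $(ck\log(em/N),cN,\omega)$-net at tolerance $1/4$.*

*Proof.* Take $V,O,H,I$ from Definition 4. Let $P$ be the orthogonal projection onto $V$, and put $\psi_i=\phi(x_i)-P\phi(x_i)$. For $f=\langle w,\phi(\cdot)\rangle$ write $f(\mathbf x)=u+v$, where $u_i=\langle w,P\phi(x_i)\rangle$ and $v_i=\langle w,\psi_i\rangle$. The vector $u$ lies in a fixed space $U\subseteq\mathbb R^m$ of dimension at most $k$.

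Fix $s\ge0$, put $b=N4^{-s}$, and let $2^{j_0}\le k<2^{j_0+1}$. We approximate $v$ by a vector $h$ defined in three parts.

- On $I$, use Lemma 5 with $R=k$, replacing the $\psi_i$ outside $I$ by zero.
- On $H$, apply Fact 3 to $(\psi_i)_{i\in H}$, and use the point of $\mathcal E_{j_0+s}$ closest to the restriction $v_H$.
- On $O$, set $h_i=0$.

The number of possible vectors $h$ has logarithm at most $ck\log(em/b)+2^sk$. By (5),

$$\operatorname{mis}_{1/4}(G(u+h),f)\le\omega+b+16\operatorname{dist}(v_H,\mathcal E_{j_0+s})^2 .$$

For each possible $h$, the family $\{G(u+h):u\in U\}$ has VC dimension at most $k$. By Fact 2, at most $(30m/b)^k$ of its members approximate all the others to within $b$ elements. Let $\mathcal G_s$ consist of these members, for all $h$. Then $\log|\mathcal G_s|\le c2^sk\log(em/N)$, and we can take

$$b_s=2N4^{-s}+16\operatorname{dist}(v_H,\mathcal E_{j_0+s})^2 .$$

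Fact 3 gives $\sum_s\sqrt{2^sb_s}\le c\sqrt N+c\,2^{-j_0/2}\sqrt{kN}\le c\sqrt N$. □

**Proof of Theorem 1:** Take the map given by Lemma 4 with $b=N/a^4$.

*(i)* Use the columns of $K_{\mathbf x}^{1/2}$ and $\tilde K_{\mathbf x}^{1/2}$ as feature vectors $\phi_i,\tilde\phi_i\in\mathbb R^m$. Let $V$ attain $\kappa_N(K,\mathbf z)$, so that $\dim V\le a$, and let $P$ be the projection onto $V$. For a set $T$ of $N$ indices put

$$\alpha=\Big(\sum_{i\in T}\|P\phi_i\|^2\Big)^{1/2},\qquad\tilde\alpha=\Big(\sum_{i\in T}\|P\tilde\phi_i\|^2\Big)^{1/2}.$$

Both are at most $\sqrt{aN}$. By Fact 1, $|\alpha-\tilde\alpha|\le\|P\|_F\|K_{\mathbf x}^{1/2}-\tilde K_{\mathbf x}^{1/2}\|_2\le\sqrt{ab}$. Hence $|\alpha^2-\tilde\alpha^2|\le2a\sqrt{Nb}\le2N$. Now

$$\sum_{i\in T}\operatorname{dist}(\phi_i,V)^2=\sum_{i\in T}K(x_i,x_i)-\alpha^2,$$

and likewise for $\tilde K$. The two sums of squared distances thus differ by at most $b+2N\le3N$, which proves (i).

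*(ii)* For levels $s$ with $2^s\le a^2$, let $\mathcal G_s$ be the union of the level-$s$ families of Lemma 6 over the regular members of $\tilde{\mathcal K}$. Its size is at most $\exp(c2^s\Lambda)$. Given $f\in\mathcal F_K$ with $\tilde K$ regular, Fact 1 provides one $\tilde f\in\mathcal F_{\tilde K}$ with $\|f(\mathbf x)-\tilde f(\mathbf x)\|^2\le N/a^4$. This is at most $N4^{-s}$ for all these levels. We use the sets $G_s$ that Lemma 6 assigns to $\tilde f$. By (6), they serve $f$ at tolerance $1/2$ once $b_s$ is increased by $16N4^{-s}$.

For levels with $2^s>a^2$, apply Lemma 4 again, this time with $b=N4^{-s}$. Apply Lemma 5, with the same $b$ and with $R=a$, to the feature vectors of each kernel obtained. Let $\mathcal G_s$ consist of all the resulting sets $G(h)$. By Fact 1, (5) and (6), we can take $b_s=17N4^{-s}$. Since $a<2^{s/2}$,

$$\log|\mathcal G_s|\le2d\log\frac{16am4^s}{N}+c\,2^{s/2}\log\frac{em4^s}{N}\le c2^s\Lambda .$$

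Over both ranges together, $\sum_s\sqrt{2^sb_s}\le c\sqrt N$. □

## 4 Learning Bounds in terms of the Effective Dimension

We apply Theorem 1 to a double sample. Fix $m=2n$ labeled points. From each pair $\{i,i+n\}$, independently, place a uniformly random member in the training half $S$ and the other in the test half $S'$. For $A\subseteq[m]$ let $\sigma(A)=|A\cap S'|-|A\cap S|$. This is a sum of at most $|A|$ independent random signs, so Hoeffding's inequality gives

$$\Pr\left(\sigma(A)>\sqrt{2t|A|}\right)\le e^{-t},\tag{7}$$

and the same holds for $-\sigma(A)$.

We first show that a small effective dimension on $S$ implies regularity on all of $[m]$. For this we need subspaces with short descriptions. Part (a) of the next lemma is due to Guruswami and Sinop [20]. Part (b) uses the maximal volume principle (see [21]).

**Lemma 7.** *Let $\phi_i$ be finitely many vectors, $k\ge1$ an integer, and $V$ a subspace with $\dim V\le k$. There are subspaces $W_1,W_2$, each spanned by at most $2k$ of the $\phi_i$, such that*

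*(a) $\sum_i\operatorname{dist}(\phi_i,W_1)^2\le2\sum_i\operatorname{dist}(\phi_i,V)^2$;*

*(b) $\max_i\operatorname{dist}(\phi_i,W_2)^2\le4\max_i\operatorname{dist}(\phi_i,V)^2$.*

*Proof.* Both claims are trivial if the vectors span at most $2k$ dimensions, so assume otherwise. By [20], for $r\ge k$ the span of some $r$ columns of a matrix approximates it with squared Frobenius error at most $\frac{r+1}{r+1-k}$ times that of the best rank-$k$ approximation. Taking $r=2k$ gives (a).

For (b), let $R=\max_i\operatorname{dist}(\phi_i,V)^2$, and let $W_2$ be spanned by $2k$ of the vectors with the largest Gram determinant. Take $\phi_i\notin W_2$, and let $\Gamma$ be the Gram matrix of these $2k$ vectors together with $\phi_i$. By Cramer's rule, $\operatorname{dist}(\phi_i,W_2)^{-2}=(\Gamma^{-1})_{ii}$. By maximality, this is the largest diagonal entry of $\Gamma^{-1}$.

By the Eckart–Young theorem, the $k+1$ smallest eigenvalues of $\Gamma$ sum to at most $(2k+1)R$. The Cauchy–Schwarz inequality then gives $\operatorname{tr}\Gamma^{-1}\ge(k+1)^2/((2k+1)R)$. Hence $(\Gamma^{-1})_{ii}\ge(k+1)^2/((2k+1)^2R)\ge1/(4R)$. □

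**Lemma 8.** *Fix a kernel $K$, integers $k\ge1$ and $1\le N\le n$, and $t>0$. Put*

$$\omega=\left\lceil8\left(4k\log(e+m/k)+\log8+t\right)\right\rceil .$$

*With probability at least $1-e^{-t}$ over the split, $\kappa_N(K,\mathbf x_S)\le k$ implies that $K$ is $(24k,N,\omega)$-regular on $[m]$.*

*Proof.* For each $J\subseteq[m]$ with $|J|\le4k$, order the $m$ points by decreasing distance from $W_J=\operatorname{span}\{\phi(x_j):j\in J\}$, breaking ties by index. There are at most $(e+m/k)^{4k}$ such sets $J$. By (7), the probability that the first $l$ points of a given order include fewer than $l/4$ points of $S$ is at most $e^{-l/8}$. Also $\sum_{l>\omega}e^{-l/8}\le8e^{-\omega/8}$. So with probability at least $1-e^{-t}$, this happens for no $J$ and no $l>\omega$.

Suppose that, in addition, $\kappa_N(K,\mathbf x_S)\le k$. Let $V$ attain the minimum, and let $T$ consist of the $N$ points of $S$ farthest from $V$. The squared distances to $V$ sum to at most $kN$ on $T$, and each is at most $k$ on $S\setminus T$. Apply Lemma 7(a) to $T$ and Lemma 7(b) to $S\setminus T$, and let $J$ index all the spanning vectors.

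Let $r'_1\ge r'_2\ge\cdots$ be the squared distances to $W_J$ on $S$, and let $r_1\ge r_2\ge\cdots$ be those on $[m]$. Then $\sum_{j\le N}r'_j\le6kN$, and $r'_j\le4k$ for $j>N$. By the first paragraph, $r_l\le r'_{\lceil l/4\rceil}$ for all $l>\omega$.

Let $O$ consist of the positions $l\le\omega$, let $H$ consist of the positions $\omega<l\le4N$, and let $I$ be the rest. Then $\sum_{l\in H}r_l\le24kN$, and $r_l\le4k$ on $I$. □

We next turn a multiscale net into a bound on

$$\operatorname{gap}(f)=|\{i\in S':y_if(x_i)\le0\}|-|\{i\in S:y_if(x_i)<1\}| .$$

Chaining in the presence of undecided points is also used in [13, 14], and the following lemma is in the same spirit.

**Lemma 9.** *Suppose $\mathcal F$ has a $(\Lambda,M,\omega)$-net at tolerance $1/2$, with $\Lambda\ge1$. With probability at least $1-e^{-\Lambda}$ over the split, every $f\in\mathcal F$ with at most $M$ margin errors on $S$ satisfies*

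$$\operatorname{gap}(f)\le c\left(\sqrt{M\Lambda}+\Lambda+\omega\right).$$

*Proof.* Put $t_s=5\cdot2^s\Lambda$ and $\mathcal A_0=\mathcal G_0$. For $s\ge1$, let $\mathcal A_s$ consist of the sets $G\setminus G'$ and $G'\setminus G$ with $G\in\mathcal G_s$ and $G'\in\mathcal G_{s-1}$. Then $|\mathcal A_s|\le2\exp(1.5\cdot2^s\Lambda)$. By (7), outside an event of probability at most $\sum_s4\exp(-3.5\cdot2^s\Lambda)\le e^{-\Lambda}$, we have for all $s$ and all $A\in\mathcal A_s$

$$|\sigma(A)|\le\sqrt{2t_s|A|}\le\frac{|A|}2+t_s,\qquad\text{and so}\qquad\min(|A\cap S|,|A\cap S'|)\ge\frac{|A|}4-\frac{t_s}2 .\tag{8}$$

Assume (8). Take $f$ with its $G_s$ and $b_s$, and put $\mu_s=\omega+b_s$. The definition of $\operatorname{mis}_{1/2}$ gives

$$\operatorname{gap}(f)\le\sigma(G_s)+\mu_s .\tag{9}$$

Two consecutive sets give more. Up to $\mu_s+\mu_{s-1}$ exceptions in total, the errors of $f$ lie in $G_s\cap G_{s-1}$, and the points of $G_s\cup G_{s-1}$ are margin errors. Therefore

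$$\begin{aligned}\operatorname{gap}(f)&\le|G_s\cap G_{s-1}\cap S'|-|(G_s\cup G_{s-1})\cap S|+\mu_s+\mu_{s-1}\\&=\sigma(G_{s-1})-|(G_{s-1}\setminus G_s)\cap S'|-|(G_s\setminus G_{s-1})\cap S|+\mu_s+\mu_{s-1}\\&\le\sigma(G_{s-1})-\tfrac14|G_s\triangle G_{s-1}|+t_s+\mu_s+\mu_{s-1}.\end{aligned}$$

Call step $s$ *long* if $|G_s\triangle G_{s-1}|>4(t_s+\mu_s+\mu_{s-1})$. We have shown that a long step implies $\operatorname{gap}(f)\le\sigma(G_{s-1})$.

Let $q\ge0$ be the least integer with $2^q\ge\sqrt{M/\Lambda}$. If one of the steps $1,\dots,q$ is long, let $r+1$ be the first such step. Otherwise let $r=q$ and use (9). In both cases $\operatorname{gap}(f)\le\sigma(G_r)+\mu_q$, and none of the steps $1,\dots,r$ is long. By (8), $\sigma(G_s)-\sigma(G_{s-1})\le2\sqrt{t_s|G_s\triangle G_{s-1}|}$. Hence

$$\begin{aligned}\operatorname{gap}(f)&\le\sigma(G_0)+4\sum_{s=1}^q\sqrt{t_s(t_s+\mu_s+\mu_{s-1})}+\mu_q\\&\le\sigma(G_0)+c\left(t_q+\sqrt{t_q\omega}+\sqrt{M\Lambda}\right)+\omega+b_q .\end{aligned}$$

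Here $t_q\le c(\sqrt{M\Lambda}+\Lambda)$ and $b_q\le M2^{-q}\le\sqrt{M\Lambda}$. Finally, $|G_0\cap S|\le M+\mu_0\le2M+\omega$. So (8) gives $|G_0|\le8M+4\omega+2t_0$, and then $\sigma(G_0)\le c(\sqrt{M\Lambda}+\Lambda+\omega)$. □

Combining Theorem 1 with Lemmas 8 and 9 gives our main result.

**Theorem 2.** *Let $\mathcal K$ be bounded by $B$ and have pseudodimension at most $d$, and fix $0<\gamma\le\sqrt B$. With probability at least $1-\delta$ over a training set of size $n$, the following holds for all $K\in\mathcal K$, all $f\in\mathcal F_K$, and all integers $N$ with $\max(1,n\,\widehat{\operatorname{err}}^\gamma(f))\le N\le n$:*

$$\operatorname{est}^\gamma(f)\le c\,\frac{\sqrt{N\Lambda}+\Lambda}{n},\qquad\Lambda=\big(1+\kappa_N^\gamma(K,\mathbf x)\big)\log\frac{en}N+d\log\frac{enB}{N\gamma^2}+\log\frac1\delta .$$

*Proof.* Rescale so that $\gamma=1$. Fix integers $k\ge1$ and $0\le j\le\log_2n$, and put

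$$N=\lfloor n2^{-j}\rfloor,\qquad t=2+k\log\frac{en}N+d\log\frac{ean}N+\log\frac1\delta .$$

Call $f$ *eligible* if it has at most $N$ margin errors on the training set and belongs to some $\mathcal F_K$, $K\in\mathcal K$, with $\kappa_N(K,\cdot)\le k$ on the training set.

Fix a double sample and take $\tilde{\mathcal K}$ from Theorem 1, so that $\log|\tilde{\mathcal K}|\le ct$. Apply Lemma 8 to each member of $\tilde{\mathcal K}$, with $k+3$ in place of $k$ and $t+\log|\tilde{\mathcal K}|$ in place of $t$. Since

$$k\log\left(e+\frac mk\right)\le k\log\frac mN+k\log\left(e+\frac Nk\right)\le k\log\frac mN+k+\sqrt{Nk},$$

the resulting $\omega$ is at most $c(\sqrt{Nt}+t)$.

Let $\mathcal F$ be the union of the classes $\mathcal F_K$ for which $\tilde K$ is $(24(k+3),N,\omega)$-regular. This class does not depend on the split. By Theorem 1(i) and Lemma 8, it contains every eligible predictor with probability at least $1-e^{-t}$. By Theorem 1(ii), it has a $(ct,cN,\omega)$-net at tolerance $1/2$, where we may take $c\ge1$. Lemma 9 now shows that, with probability at least $1-2e^{-t}$, every eligible $f$ has

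$$\operatorname{gap}(f)\le\Delta:=c(\sqrt{Nt}+t).$$

A random split of $2n$ independent examples consists of two independent samples, so the same probability bound holds for those.

Suppose the training set has an eligible $f$ with $n\operatorname{est}(f)>\Delta+1$. The number of errors of $f$ on the test half is binomial. With probability at least $1/2$ it is at least its mean minus one, and then $\operatorname{gap}(f)>\Delta$. Such training sets therefore have probability at most $4e^{-t}$. As $t\ge2+k+j/2+\log(1/\delta)$, these probabilities sum over all $k$ and $j$ to at most $\delta$.

Finally, let $K$, $f$ and $N$ be as in the statement. Take $k=\lfloor\kappa_N(K,\mathbf x)\rfloor+1$ and the largest $j$ with $n2^{-j}\ge N$. Then $N\le\lfloor n2^{-j}\rfloor<2N$. Since $\kappa_N$ is non-increasing in $N$, the predictor $f$ is eligible for $(k,j)$. The corresponding $t$ is at most $\Lambda+2\le3\Lambda$. □

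Taking $N=n$ and recalling that $\operatorname{est}^\gamma(f)\le1$ gives (3). A union bound over the margins $2^{-i}\sqrt B$, together with $\kappa_N^{\gamma/2}\le4\kappa_N^\gamma$, makes the theorem uniform in $\gamma$. This adds $\log\log(e^2B/\gamma^2)$ to $\Lambda$.

The bound $B$ now appears only inside a logarithm, and even there it can be replaced by an observed quantity.

**Corollary 1.** *Let $\mathcal K$ be any kernel family of pseudodimension at most $d$, where $d\ge1$, and fix $\gamma>0$. Then the conclusion of Theorem 2 holds with $B$ replaced by $\max(\gamma^2,\max_iK(x_i,x_i))$.*

*Proof.* For an integer $l\ge0$ and $K\in\mathcal K$, let $\chi(x)$ be the indicator of $K(x,x)\le2^l\gamma^2$, and put $K^{(l)}(x,x')=\chi(x)K(x,x')\chi(x')$. These kernels form a family bounded by $2^l\gamma^2$. Whether $K^{(l)}(x,x')>t$ is determined by three threshold tests on $K$. If $r\ge d$ pairs are shattered, Sauer's lemma gives $2^r\le(3er/d)^d$, so $r<6d$.

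Apply Theorem 2 to each of these families with confidence parameter $\delta2^{-l-1}$. Given $f\in\mathcal F_K$, take the least $l$ for which $\chi=1$ on the training set. The predictor $\chi f\in\mathcal F_{K^{(l)}}$ agrees with $f$ on the training set, and $K^{(l)}_{\mathbf x}=K_{\mathbf x}$. Also $\operatorname{err}(\chi f)\ge\operatorname{err}(f)$, because the value zero counts as an error. The additional $(l+1)\log2$ in $\Lambda$ is absorbed by the term containing $d$. □

## 5 The Effective Dimension in Common Kernel Families

The pseudodimensions of the usual families were bounded in [1]. Here we bound their effective dimensions. The conditions below concern only the selected kernel and can be checked after training.

### 5.1 Combinations of Base Kernels

Any family of kernels that are linear combinations of $p$ base kernels has pseudodimension at most $p$ [1, Lemma 7].

**Lemma 10.** *If the eigenvalues of $K_{\mathbf x}/n$ satisfy $\lambda_j\le Bj^{-\beta}$ with $\beta>1$, then $\kappa_n^\gamma(K,\mathbf x)\le\frac{\beta}{\beta-1}(B/\gamma^2)^{1/\beta}$.*

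*Proof.* The sum in (1) is at most $\int_0^\infty\min(1,B\gamma^{-2}x^{-\beta})\,dx$. □

For such a combination and fixed $\beta$, the complexity in (3) is of order $(B/\gamma^2)^{1/\beta}+p\log(eB/\gamma^2)$. As $\gamma\to0$, this is polynomially smaller than the complexities in [1, 3, 4].

### 5.2 Gaussian Kernels

The family of all kernels $K_A(x,x')=e^{-(x-x')^\top A(x-x')}$ on $\mathbb R^\ell$, with $A\succcurlyeq0$, is bounded by one. Its pseudodimension is at most $\ell(\ell+1)/2$ [1, Lemma 9].

**Lemma 11.** *Let $\gamma<1$. If $A$ has rank $r$ and $x_i^\top Ax_i\le\rho$ for all $i$, then for every $N$,*

$$\kappa_N^\gamma(K_A,\mathbf x)\le1+\lceil4\rho+2\log(1/\gamma)\rceil^r .$$

*Proof.* Put $z=A^{1/2}x$, which lies in an $r$-dimensional space. The expansion

$$K_A(x,x')=e^{-\|z\|^2}e^{-\|z'\|^2}\sum_{j\ge0}\frac{(2\langle z,z'\rangle)^j}{j!}$$

gives a feature map with one coordinate for each monomial in $r$ variables. Let $q=\lceil4\rho+2\log(1/\gamma)\rceil$, and let $V$ be spanned by the coordinates of degree less than $q$, so that $\dim V\le q^r$. Then $\operatorname{dist}(\phi(x_i),V)^2=\Pr(Z\ge q)$, where $Z$ is Poisson with mean $2\|z_i\|^2\le2\rho$. This probability is at most $e^{-q}\,\mathbf Ee^Z\le e^{4\rho-q}\le\gamma^2$. □

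The learner may thus search over all covariance matrices and pay only $\mathcal O(\ell^2\log(e/\gamma))$ in (3) for the search. For given $r$ and $\rho$, the whole complexity is polylogarithmic in $1/\gamma$.

## 6 Conclusion and Discussion

The additive structure discovered in [1] persists when the margin term is replaced by the effective dimension of the learned Gram matrix. At margin error rate $\tau$, the predictor costs its effective dimension times $\log(e/\tau)$. The search for the kernel costs $d\log(eB/(\tau\gamma^2))$. The Appendix shows that neither cost can be reduced in general.

We have not tried to obtain small constants. Our lower bounds concern the worst family with given parameters, and particular families can be cheaper to search, as convex combinations of very many base kernels are [4]. The lower bounds also concern all predictors in $\mathcal F_{\mathcal K}$ at once. A specific algorithm can do better, as the exact hard-margin solution does for a fixed kernel [22].

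## A Tightness of the Bounds

Throughout the Appendix $\gamma=1$, the input space is $\{0,1,\dots,M\}$, and all labels are $+1$.

### A.1 Tightness for all values of the parameters

**Theorem 3.** *There is an absolute constant $c_1$ with the following property. Let $1\le N\le n$ and $d\ge6$ be integers, let $4\le\kappa\le a$, and put*

$$\Lambda=\kappa\log\frac{en}{N}+d\log\frac{ean}{N}.$$

*There are a distribution and a family $\mathcal K$, bounded by $a$ and of pseudodimension at most $d$, such that $\kappa_N(K,\mathbf x)\le\kappa$ for all $K$ and $\mathbf x$, and the following holds with probability at least $1/2$. Some $f\in\mathcal F_{\mathcal K}$ has at most $N$ margin errors and*

$$\operatorname{est}(f)\ge\frac{\min(N,\sqrt{N\Lambda})}{c_1n}.$$

*If $N\le\Lambda/c_1$, this $f$ has no margin errors.*

For $N>\Lambda/c_1$ this matches Theorem 2. For the remaining values, let $N^*$ be the largest $N\le n$ with $N\le\Lambda/c_1$. Theorem 3 gives an estimation error of order $N^*/n$ with no margin errors at all. Theorem 2, applied with $N^*+1$, gives an upper bound of the same order (which is trivial if $N^*=n$).

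As in [6], the predictor will err on points that are under-represented in the sample.

**Lemma 12.** *Let $r\ge1$ be an integer, and suppose $h=\log(M/r)\ge54$ and $0<\tau\le r/M$. Give each point of $[M]$ probability $\tau/r$, and give the remaining probability to $0$. For $E\subseteq[M]$ let $f_E=1-\mathbf 1_E$. With probability at least $1/2$, there is a set $E$ of size $r$ such that $f_E$ has at most $n\tau$ margin errors and*

$$n\operatorname{est}(f_E)\ge\min\left(n\tau,\sqrt{n\tau rh/18}\right).$$

*If $n\tau<2rh/9$, this $f_E$ has no margin errors.*

*Proof.* Each point of $[M]$ occurs a binomial number $Z$ of times, with mean $\mu=n\tau/r$ and success probability at most $1/2$.

If $\mu<2h/9$, call a point *light* when $Z=0$. This has probability at least $e^{-2\mu}\ge e^{-h/2}$.

Otherwise put $\epsilon=\sqrt{h/(18\mu)}$, and call a point light when $Z\le(1-\epsilon)\mu$. The reverse Chernoff bound of [23] states that $\Pr(Z\le(1-\epsilon)\mu)\ge e^{-9\epsilon^2\mu}$, provided that $\epsilon$ and the success probability are at most $1/2$ and $\epsilon^2\mu\ge3$. These conditions hold, so the probability is again at least $e^{-h/2}$.

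The expected number of light points is at least $re^{h/2}\ge8r$. Multinomial counts are negatively associated [24], so the variance of this number is at most its mean. By Chebyshev's inequality, there are at least $r$ light points with probability at least $1/2$. Let $E$ consist of $r$ of them. Then $\operatorname{err}(f_E)=\tau$, and the margin errors of $f_E$ are exactly the sample points in $E$. □

**Proof of Theorem 3:** Put $M_0=\lceil e^{54}\rceil$ and $\tau=N/(2M_0n)$. We give three constructions, in each of which $\mathcal F_{\mathcal K}$ contains every $f_E$ with $|E|=r$. By Lemma 12, it suffices that one of them has $rh\ge\Lambda/c$.

*The term $\kappa\log(en/N)$.* Let $r=\lfloor\kappa/4\rfloor$ and $M=r\lfloor1/\tau\rfloor$, so that $h\ge\max(54,\log(en/N))$. Use the single kernel with feature map $\phi(x)=(\sqrt2,\sqrt{2r}\,e_x)$, where the $e_x$ are orthonormal. It is bounded by $2+2r\le\kappa$, so its effective dimension is at most $\kappa$. The unit vector $(1/\sqrt2,\,-\sum_{x\in E}e_x/\sqrt{2r})$ realizes $f_E$.

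*The term $d\log(en/N)$.* Let $r=\lfloor d/5\rfloor$ and $M=r\lfloor1/\tau\rfloor$. Use the rank-one kernels $f_E(x)f_E(x')$ with $|E|=r$. Any $q\ge r$ pairs involve at most $2q$ points, on which the sets $E$ have at most $(2eq/r)^r$ traces. If the pairs are shattered, then $2^q\le(2eq/r)^r$, so $q<5r\le d$.

*The term $d\log a$.* Let $D=\lfloor d/6\rfloor$, $l=\lfloor\log_{17}a\rfloor$ and $M=Dl$. If $M<M_0$, then $\log a\le c$ and the previous construction covers this term. Otherwise let $r=\lfloor M/M_0\rfloor$. Then $h\ge54$, $\tau\le r/M$ and $rh\ge(d\log a)/c$.

Split $[M]$ into $D$ blocks of $l$ points. Let $j(x)$ be the block of $x$, and set $j(0)=1$. In each block, label the $2^l$ subsets by the first $2^l$ primes, all of which are at most $4^l$. For $E\subseteq[M]$, let $\theta_j$ be the label of the part of $E$ in block $j$, and define

$$K_E(x,x')=\theta_{j(x)}\theta_{j(x')}+f_E(x)f_E(x').$$

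This kernel has rank at most two, it is bounded by $16^l+1\le a$, and $f_E\in\mathcal F_{K_E}$.

It remains to bound the pseudodimension. Fix $x,x'$ and a threshold $t$, and write $j=j(x)$, $j'=j(x')$ and $T=\lfloor t\rfloor$. The inequality $K_E(x,x')>t$ holds if $\theta_j\theta_{j'}>T$, and it fails if $\theta_j\theta_{j'}\le T-1$. If $\theta_j\theta_{j'}=T$, then unique factorization and the order of the two primes determine both of them, and hence determine $K_E(x,x')$. The outcome is therefore decided by the three tests

$$\theta_j\theta_{j'}>T,\qquad\theta_j\theta_{j'}>T-1,\qquad\theta_j>\theta_{j'} .$$

Each test is either constant or a linear inequality in $(\log\theta_1,\dots,\log\theta_D)$. If $q\ge D$ pairs are shattered, Sauer's lemma gives $2^q\le(3eq/D)^D$, so $q<6D\le d$. □

### A.2 Tightness for every spectrum

One might hope that, for some spectra, a smaller function of the eigenvalues could take the place of $\kappa$ in (3). The following shows that at most a constant factor can be gained.

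**Theorem 4.** *Let $\lambda_1,\dots,\lambda_M>0$ and $\kappa=\sum_j\min(1,\lambda_j)$. There are a kernel $K$ and a distribution such that the nonzero eigenvalues of $K_{\mathbf x}/n$ converge almost surely to $\lambda_1,\dots,\lambda_M$, and*

$$\liminf_{n\to\infty}\ \sqrt n\ \mathbf E\sup_{f\in\mathcal F_K}\operatorname{est}(f)\ge\sqrt{\frac{\kappa}{8\pi}} .$$

*Proof.* Give $j\in[M]$ probability $p_j=\min(1,\lambda_j)^2/(2\kappa)$. These probabilities sum to at most $1/2$, and the rest goes to $0$. Let $K(j,j)=\lambda_j/p_j$ for $j\in[M]$, and let all other values of $K$ be zero. If $\hat p_j$ are the empirical frequencies, the nonzero eigenvalues of $K_{\mathbf x}/n$ are the nonzero numbers $\lambda_j\hat p_j/p_j$, which converge to $\lambda_j$.

For $E\subseteq[M]$, the predictor $\mathbf 1_E$ has squared norm $\sum_{j\in E}p_j/\lambda_j\le1/2$, and $\operatorname{est}(\mathbf 1_E)=\sum_{j\in E}(\hat p_j-p_j)$. The supremum is therefore at least $\sum_j\max(\hat p_j-p_j,0)$. By the central limit theorem and Fatou's lemma, the limit inferior is at least

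$$\sum_j\sqrt{\frac{p_j(1-p_j)}{2\pi}}\ge\frac1{\sqrt{4\pi}}\sum_j\sqrt{p_j}=\sqrt{\frac\kappa{8\pi}} .\qquad\square$$
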